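# On the Distance Between Fine-Tuning and Shift Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift adapter adds one constant vector to the output of a transformer block. Gröger, Wen and Brbić (2026) proved that no change of that block's attention has exactly this effect. Can a change of all the weights do it, and how close can it come? We answer this for bias-free pre-norm blocks with random SwiGLU or GeGLU weights. With hidden size $d$, $m$ neurons of unit scale and a shift of norm $\beta$, the best mean-square error has order
$$\min\{\beta^2d/m,\ \beta,\ d\}.$$
The lower bound puts no limit on the size or rank of the update and extends to fine-tuning every block of a deep stack. Explicit edits attain it, and for small shifts a rank-one LoRA is optimal up to a constant. For almost every choice of MLP weights, a block stays a positive distance from its shifted version even when all weights and attention biases change together.

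## 1 Introduction

> **The price of a constant.** A bias-free fine-tuning that moves all inputs in one direction must also move them by different amounts. For a random block, the smallest such variation is set by the size of the shift and the widths of the block.

Gröger, Wen and Brbić (2026), cited below as GWB, found that one learned vector per layer performs as well as LoRA (Hu et al., 2022) on many tasks. Their main formal result, the proposition *No change of attention acts as a shift adapter*, separates this method from bias training. If a change of attention moves the output of a pre-norm block by the same vector on all inputs, that vector is zero.

The proposition leaves three questions open. *(i)* It freezes the MLP, which LoRA and full fine-tuning modify. *(ii)* It treats one block, although several blocks might cooperate. *(iii)* It excludes exact equality, which leaves room for arbitrarily good approximation.

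We address all three. Theorem 1 bounds the error of every fine-tuning of a random stack from below, with a matching construction for one block, and at every allowed depth for large shifts. Theorem 2 gives a positive distance for almost all weights. Proposition 3 returns to attention alone and finds the exact leading term of the error on bounded sets of inputs.

## 2 The field of a fine-tuned stack

**The stack.** Let $d$ be even, let $\mathbb S=\{u\in\mathbb R^d:\|u\|=\sqrt d\}$, and let $\mathbb E_u$ denote the uniform average over $\mathbb S$. For $\varepsilon\ge0$ put $\mathrm{Norm}(h)=h/\sqrt{\|h\|^2/d+\varepsilon}$. When $\varepsilon=0$, we let $\mathrm{Norm}(0)$ be any fixed point of $\mathbb S$. Normalization gains are absorbed into the matrices that follow them. Each of the $L$ blocks maps $H=(h_t)$ to
$$h_t'=h_t+\mathrm{Attn}_t(\mathrm{Norm}(H)),\qquad h_t''=h_t'+\mathrm{MLP}(\mathrm{Norm}(h_t')).$$

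Attention is causal softmax attention, with any heads, rotary embeddings, and query and key biases. At the first position it is the affine map $u\mapsto W_OW_Vu+W_Ob_V$, which is linear when there is no value bias.

Each MLP has $m$ gated neurons,
$$\mathrm{MLP}(u)=\sum_jc_j\,\sigma(w_j\cdot u)(v_j\cdot u),\qquad \sigma(z)=z\Phi(z),$$
where $\Phi$ is the logistic or the Gaussian distribution function. Thus $\sigma$ is SiLU or GELU, and
$$\sigma(z)-\sigma(-z)=z,\qquad|\sigma(z)|\le|z|.\tag{1}$$
The stack has $M=Lm$ neurons.

**Fine-tuning and its error.** A *fine-tuning* gives arbitrary new values to all parameters of all blocks. It may also add $n$ neurons in total, so ordinary fine-tuning has $n=0$. Its *field* $F_t(H)$ is the change it causes in the output of the stack.

A *shift adapter* adds $b_\ell$ after block $\ell$ of the base stack. Write $b=\sum_\ell b_\ell$ and $\beta=\|b\|$. The error $\mathrm{Err}_t(H)$ is the fine-tuned output minus the shifted output. For a shift at the last block only, $\mathrm{Err}_t=F_t-b$.

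**Large inputs.** Let $h_1=Ru$ with $u\in\mathbb S$. Every sublayer adds a bounded vector at the first position. Each intermediate state is therefore $Ru+O(1)$, and its normalization tends to $u$. Hence, uniformly in $u$,
$$\lim_{R\to\infty}\mathrm{Err}_1(Ru)=e(u)+Au+a-b.\tag{2}$$
Here $e$ is the sum of the new MLPs minus the sum of the base MLPs, and $Au+a$ is the total change of attention. Without value biases, $a=0$.

## 3 Imitating a shift adapter

Define
$$\Psi(M)=\min\Big\{\frac{\beta^2}{M/d+n},\ \beta,\ d\Big\}.$$

**Theorem 1 (The distance from fine-tuning to a shift adapter).** *There are absolute constants $\gamma,C,d_0>0$ with the following property. Let $d\ge d_0$, $m\ge2d$, $M\le d^2/\log^4d$ and $n\le\gamma d$. Fix any attention parameters in an architecture without value biases. Draw all $c_j,w_j,v_j$ independently and uniformly from the unit sphere.*

*(a) With probability $1-o(1)$ as $d\to\infty$, all shift adapters and all fine-tunings satisfy*
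$$\lim_{R\to\infty}\mathbb E_u\|\mathrm{Err}_1(Ru)\|^2\ge\gamma\,\Psi(M).$$

*(b) Let $\varepsilon=0$, and let the shift act at the last block. An explicit randomized edit of the last MLP satisfies*
$$\mathbb E\|\mathrm{Err}_t(H)\|^2\le C\,\Psi(m)\qquad\text{for every }H\text{ and }t,$$
*where the expectation is over the weights and the edit.*

*In the setting of (b), if $L=1$ or $\beta\ge M/d+n$, it follows that*
$$\inf\ \sup_{H,t}\ \mathbb E\|F_t(H)-b\|^2\ \asymp\ \Psi(m).\tag{3}$$
*The infimum runs over all procedures that choose a fine-tuning from the base weights.*

The unit of length is the norm of one output vector $c_j$. For small shifts at depth $L$, the two bounds differ by a factor $O(L)$.

**Proof idea.** By (1), the even part of $e$ is quadratic, and the mean of $e$ is the trace of that quadratic. Suppose $e$ is within $\delta$ of an affine map. Its high-degree moments then force all but $O(\delta^2+n)$ new neurons to lie near distinct base neurons. This uses dimension counting, so it holds even if the new weights are huge and cancel each other. Matched neurons can change the trace only slowly. The unmatched ones contribute a matrix of small rank, whose trace is also small relative to its norm.

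The separation does not need random weights.

**Theorem 2 (No fine-tuning approaches a shift adapter).** *Let $M\le d(\lfloor d/4\rfloor-1)$, $n=0$ and $\varepsilon\ge0$. For Lebesgue-almost all MLP weights and all base attention parameters, the following hold.*

*(a) Without value biases, there is $\gamma>0$, depending on the MLP weights, such that all shift adapters and all fine-tunings satisfy $\sup_H\|\mathrm{Err}_1(H)\|\ge\gamma\min\{\beta,1\}$.*

*(b) Let $L=1$, and allow trainable value biases. For every $b\ne0$, the infimum of $\sup_H\|F_1(H)-b\|$ over all fine-tunings is positive.*

When only attention changes, a bounded range of input norms is enough.

**Proposition 3 (The exact error of attention alone).** *Let $L=1$ and $\varepsilon=0$. Let attention be any bounded function of the normalized input. Let $g=\mathrm{MLP}\circ\mathrm{Norm}$ be any nonconstant, scale-invariant $C^1$ map on $\mathbb R^d\setminus\{0\}$. Fix $\lambda>1$, and consider inputs whose hidden states have root mean square in $[R,\lambda R]$. Let $\mathcal A(R)$ be the infimum, over all changes of the attention function, of $\sup\|F_t(H)-b\|$ on these inputs. Then*
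$$\lim_{R\to\infty}R\,\mathcal A(R)=\tfrac12\big(1-\tfrac1\lambda\big)\max_{u\in\mathbb S}\|Dg(u)b\|,$$
*and the limit is positive for $b\neq0$.*

**What the results cover.**

- *Methods.* Theorems 1 and 2 include LoRA of any rank, full fine-tuning of the blocks, and changes of their normalization gains. Joint changes of value biases and MLPs are covered for one block, without a rate.
- *Models.* They apply to Llama-style blocks. They do not cover gated attention or normalization after a sublayer.
- *Inputs.* As in GWB, inputs range over arbitrary hidden states. The lower bounds use large norms and make no claim about the hidden states of natural text.
- *Constants.* Theorem 1 determines orders of magnitude. Its lower constant is too small for numerical use.

## 4 Implications of the distance

**Implications on the field share.** GWB call the fraction of a field's energy held by its mean the field share. Apply Theorem 1(a) with $b$ equal to the mean of the limiting field $e(u)+Au$. The input-specific energy is then at least $\gamma\Psi(M)$. For $n=0$ and $0<\beta\le M/d$, the field share on these inputs is at most $(1+\gamma d/M)^{-1}$.

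**Implications on rank and depth.** For one block, $n=0$ and $\beta\le m/d$, the edit in Theorem 1(b) is a rank-one update of the down projection. Full fine-tuning improves on it by at most a constant factor. For $\beta\ge M/d+n$, changing all $L$ blocks improves on editing the last MLP by at most a constant factor.

**Implications on width.** With $\varepsilon=0$, adding $2d$ neurons to a block reproduces any shift at that block exactly (Appendix A.5). In the setting of Theorem 1, adding $\gamma d$ neurons is not enough for any $b\ne0$. An exact constant therefore costs $\Theta(d)$ neurons.

## 5 Related work

**Weight updates and activation shifts.** GWB is the closest work, and we take the question, the field and the scaling of inputs from it. Adila et al. (2026) relate weight updates to shifts at first order. Dherin et al. (2025) and Goldwaser et al. (2025) construct exact weight patches that depend on the input, whereas one update must serve all inputs here. Glass et al. (2026) and Zhu and Khalili (2026) discuss which steering operations fold into a linear layer. The preprint arXiv:2612.47920 emulates a bias with a feature fitted to be nearly constant on a task's prompts.

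**Identifiability of gated models.** Konda (2026) proves that generic Llama-style decoders are determined by their exact function, also using large inputs. That work does not treat stability, biases or GELU. The quadratic structure given by (1) is known and appears there. Cheng et al. (2026) use (1) to explain nonzero activation means.

**Matching components.** Detecting missing neurons with test functions is a method used by Zhou, Ge and Jin (2021). Counting components in spans of subsets goes back to Kruskal (1977). The robust version of Bhaskara, Charikar and Vijayaraghavan (2014) assumes a bounded competing decomposition and inverse-polynomial error. Our setting requires unbounded competitors and errors larger than a whole neuron.

## 6 Conclusion

The separation between weight changes and shift adapters extends from attention to full fine-tuning, and from equality to approximation. For a random block, its size follows three regimes. A small shift is best imitated by a rank-one update. An intermediate shift calls for rewriting about $\beta$ neurons, and a very large one for rewriting $2d$.

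## A Proofs

Primes mark the $M+n$ new neurons. By rescaling $v$, we take every output vector $c$ to have norm one. A neuron with $c=0$ is represented with $v=0$. Unmarked norms are Euclidean or Frobenius. Put
$$\bar e=\mathbb E_ue(u),\qquad\delta^2=\min_{A,a}\mathbb E_u\|e(u)-Au-a\|^2 .$$

### A.1 What a polynomial sees of a neuron

**Notation.** Identify $\mathbb R^d$ with $\mathbb C^{d/2}$. The Hermitian product $\langle\cdot,\cdot\rangle$ is linear in its second argument, and its real part is the dot product. For each neuron, choose Hermitian-orthonormal $x,y$ such that
$$w=\|w\|x,\qquad v=\nu x+\rho y,\qquad\nu\in\mathbb C,\ \rho\ge0 .$$
Let $E=\mathbb Cx+\mathbb Cy$, a space of real dimension four, and let $P$ be the orthogonal projection onto it.

A *form* of degree $l$ is a function $Q(u)=\langle\mathsf Q,u^{\otimes l}\rangle$ with $\mathsf Q$ a symmetric complex tensor. Set $\|Q\|=\|\mathsf Q\|$. Symmetrization is a contraction, so $\|Q_1Q_2\|\le\|Q_1\|\|Q_2\|$.

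The *jet* of $Q$ at a neuron is $(Q(x),\partial_yQ(x))$. We say that $Q$ *kills* the neuron if this jet is zero, and then every multiple of $Q$ kills it too. Multiplying by a form with jet $(1,0)$ leaves a jet unchanged.

**Lemma 4 (A neuron reads only a jet).** *Let $Q$ be a form of degree $K\ge2$. Then $Q$ is orthogonal to affine functions on $\mathbb S$, and $\mathbb E_u|Q|^2\le2^KK!\,\|Q\|^2$. For every continuous $\psi$,*
$$\mathbb E_u[\psi(x\cdot u)(v\cdot u)Q(u)]=p\,Q(x)+q\,\partial_yQ(x),$$
*where $p$ and $q$ are the same for all forms of degree $K$. With $\zeta=\langle x,u\rangle$,*
$$q=\rho\,\mathbb E_u\Big[\psi(\operatorname{Re}\zeta)\,\zeta^{K-1}\,\frac{d-|\zeta|^2}{d-2}\Big].\tag{4}$$

*Proof.* Invariance under $u\mapsto e^{i\theta}u$ gives the orthogonality. The standard formula $\mathbb E_u|Q|^2=d^K\|Q\|^2/\binom{d/2+K-1}{K}$ gives the bound.

Write $u=\zeta x+z$. Then $v\cdot u=\operatorname{Re}(\bar\nu\zeta)+\rho\,y\cdot z$, and
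$$Q(u)=\zeta^KQ(x)+\zeta^{K-1}\partial_zQ(x)+(\text{terms of degree at least 2 in }z).$$
Given $\zeta$, the vector $z$ is uniform on a sphere in $x^\perp$. Invariance under $z\mapsto e^{i\theta}z$ removes the higher terms from the expectation. The formula now follows from $\mathbb E[z\mid\zeta]=0$ and $\mathbb E[(y\cdot z)z\mid\zeta]=\frac{d-|\zeta|^2}{d-2}\,y$. ∎

Let $p_j,q_j$ be these coefficients for base neuron $j$, where $\psi(z)=\sigma(\|w_j\|z)$. We use three conditions on the base neurons, with $\kappa\ge1$ and integers $k\ge3$ and $K\ge16k+2$.

- **(A1)** $\|w_j\|,\|v_j\|\le\kappa$ and $|q_j|\ge1/\kappa$ for all $j$.
- **(A2)** $k\,|\langle x_i,x_j\rangle|^{k-2}\le10^{-3}M^{-2}$ for all $i\ne j$.
- **(A3)** Let $S_j=\frac12(w_jv_j^\top+v_jw_j^\top)$. For all $z_j\in E_j$ and real $a_j$, with real tensor products,
$$\kappa^{-1}\sum\|z_j\|^2\le\Big\|\sum c_j\otimes z_j\Big\|^2\le\kappa\sum\|z_j\|^2,\qquad\Big\|\sum a_jS_j\Big\|^2\le\kappa\sum a_j^2 .$$

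In A.2 and A.3, constants $C$ depend only on $\kappa$ and $K$.

### A.2 Most neurons stay in place

**Lemma 5 (Matching without a bound on the new weights).** *Assume (A1) and (A2). There is a matching between base and new neurons that leaves at most $C(\delta^2+n)$ neurons unmatched. Give matched neurons the same index $j$, and change the sign of $(c_j',v_j')$ where needed. Then $|\langle x_j',x_j\rangle|^{2k}>0.512$, and*
$$\omega_j:=\|c_j'-c_j\|+\|P_j'-P_j\|_{\rm op}\le\tfrac12,\qquad\sum_j\omega_j^2\le C\delta^2 .$$

**Proof idea.** Each neuron spans two dimensions of a tensor space. A random third of the new neurons spans at most $\frac23(M+n)$ dimensions on average, and a typical base neuron takes up nearly $\frac23$ of a dimension. A base neuron that cannot be separated from the distant new neurons takes up strictly more. So there are few of those.

*Proof. Step 1: one test for each base neuron.* For every neuron, define the orthonormal symmetric tensors
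$$X=x^{\otimes k},\qquad Y=k^{-1/2}\tfrac{d}{dt}(x+ty)^{\otimes k}\big|_{t=0}.$$
A form of degree $k$ has jet $(\langle\mathsf Q,X\rangle,\sqrt k\langle\mathsf Q,Y\rangle)$.

Inner products between the tensors of base neurons $i\ne j$ have modulus at most $k|\langle x_i,x_j\rangle|^{k-2}$. By (A2) and Gershgorin's theorem, the Gram matrix of all $X_j,Y_j$ is within $\eta=1/(500M)$ of the identity in operator norm. The dual basis gives forms $\chi_j$ of degree $k$ that have jet $(1,0)$ at $j$ and kill all other base neurons. Their Gram matrix has operator norm at most 2. Define
$$\delta_j=\max\{\|\mathbb E_u[e\,\chi_jQ]\|:\ \deg Q=K-k,\ \|Q\|\le1\}.$$
Any such forms $Q_j$ satisfy $\|\sum a_j\chi_jQ_j\|^2\le2\sum|a_j|^2$. Subtract from $e$ its best affine approximation, and apply Lemma 4 and Bessel's inequality to each coordinate. This gives
$$\sum_j\delta_j^2\le C\delta^2.\tag{5}$$

The unit linear forms $\xi_j=\langle x_j,\cdot\rangle$ and $\upsilon_j=\langle y_j,\cdot\rangle$ have jets $(1,0)$ and $(0,1)$ at $j$. Testing neuron $j$ against $\xi_j^K$ and $\xi_j^{K-1}\upsilon_j$ shows, by Cauchy–Schwarz, that $|p_j|,|q_j|\le C$. For $\deg Q\le K-k$, put
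$$\Lambda_j(Q)=\mathbb E_u[e\,\chi_j\,\xi_j^{K-k-\deg Q}Q],\qquad\text{so that}\quad\|\Lambda_j(Q)\|\le\delta_j\|Q\| .$$
Suppose $Q$ kills all new neurons and $\deg Q<K-k$. Lemma 4 gives
$$\Lambda_j(\upsilon_jQ)=-c_jq_jQ(x_j),\qquad\Lambda_j(Q)=-c_j\big(p_jQ(x_j)+q_j\partial_{y_j}Q(x_j)\big).$$
By (A1), every such $Q$ satisfies
$$|Q(x_j)|+|\partial_{y_j}Q(x_j)|\le C\delta_j\|Q\|.\tag{6}$$

*Step 2: each base neuron takes its share.* For a set $I$ of new neurons, let $\mathcal P_I$ project onto the span of $\{X_i',Y_i':i\in I\}$. Forms of degree $k$ orthogonal to this span kill $I$. Put
$$s_j(I)=\|\mathcal P_IX_j\|^2+\|\mathcal P_IY_j\|^2 .$$
The Gram bound and $\operatorname{rank}\mathcal P_I\le2|I|$ give
$$\sum_js_j(I)\le2(1+\eta)|I|.\tag{7}$$
We claim that every partition $I_1,I_2,I_3$ of the new neurons satisfies
$$s_j(I_1)+s_j(I_2)+s_j(I_3)\ge2-C\delta_j^2.\tag{8}$$

Order the three numbers as $a_1\le a_2\le a_3$, and suppose $\Delta=2-a_1-a_2-a_3>0$. Then $a_2<1$. The Gram matrix of $\mathcal P_{I_t}^\perp X_j,\mathcal P_{I_t}^\perp Y_j$ is the identity minus a positive semidefinite matrix of trace $a_t$. Both of its eigenvalues are at least $1-a_t$, and one is at least $1-a_t/2$.

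For $t=1,2$, there is thus a form $Q_t$ that kills $I_t$, has jet $(1,0)$ at $j$, and has $\|Q_t\|^2\le1/(1-a_t)$. There is also a unit form $Q_3$ that kills $I_3$ and whose jet at $j$ has squared norm at least $1-a_3/2$. Applying (6) to $Q_1Q_2Q_3$ yields
$$(1-a_1)(1-a_2)(2-a_3)\le C\delta_j^2 .$$
The three factors are at least $1/3$, $\Delta/2$ and $\Delta$, and the last two sum to at least 1. Their product is therefore at least $\Delta/12$, which proves (8).

*Step 3: few base neurons take more.* Call $I$ *blind* to $j$ if $\|\mathcal P_IX_j\|^2\le0.9$. Subsets of blind sets are blind. Call a new neuron $i$ *near* $j$ if
$$\theta:=|\langle X_i',X_j\rangle|^2>0.512,$$
and *far* otherwise. Since $2\cdot0.512>1+\eta$, each new neuron is near at most one base neuron.

A single far neuron is blind. This is immediate for $\theta=0$. Otherwise, with $t=\theta^{1/k}$,
$$\|\mathcal P_{\{i\}}X_j\|^2\le t^k+kt^{k-1}(1-t)=\theta+\theta k(\theta^{-1/k}-1)\le3\theta^{2/3}-2\theta\le0.896 .$$
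Here we used that $k(\theta^{-1/k}-1)$ decreases in $k$.

Call $j$ *crowded* if the neurons far from it cannot be covered by 15 blind sets. Call a set *heavy* if it cannot be covered by three blind sets. A minimal heavy set of far neurons is covered by four blind sets, as one sees by removing one element. If $j$ is crowded, we can remove four disjoint minimal heavy sets from its far neurons, one after another. Indeed, stopping earlier would give a cover by at most $3\cdot4+3=15$ blind sets.

Color the new neurons independently and uniformly with three colors, and let $I$ be the first color class. In each heavy set, some color class is not blind. By symmetry, the first is not blind with probability at least $1/3$, and these events are independent for disjoint sets. A crowded $j$ therefore has
$$\mathbb E\,s_j(I)\ge0.9\big(1-(2/3)^4\big)=\tfrac23+\tfrac1{18}.$$
Every $j$ has $\mathbb E\,s_j(I)\ge\frac23-C\delta_j^2$ by (8). If $N$ neurons are crowded, (5) and (7) give
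$$\tfrac23M-C\delta^2+\tfrac N{18}\le\tfrac23(1+\eta)(M+n).$$
Thus $N\le0.024+C(\delta^2+n)$. Since $N$ is an integer, $N\le2C(\delta^2+n)$.

*Step 4: the matching.* Let $\tau>0$ be a small constant. Discard the crowded base neurons and those with $\delta_j>\tau$. By Step 3 and (5), their number $N'$ is at most $C(\delta^2+n)$.

Fix a remaining $j$. A blind set is killed by a unit form of degree $k$ whose value at $x_j$ is at least $\sqrt{0.1}$. Multiplying 15 such forms gives a form $G_j$ that kills all neurons far from $j$, with
$$\deg G_j=15k,\qquad\|G_j\|\le1,\qquad|G_j(x_j)|\ge10^{-15/2}.$$
For small $\tau$, (6) shows that $G_j$ cannot kill all new neurons. So some new neuron is near $j$.

The sets of near neurons are disjoint, and there are $M+n$ new neurons. Hence at most $N'+n$ of the remaining $j$ have more than one near neuron. Match each of the others to its unique near neuron. At most $C(\delta^2+n)$ neurons stay unmatched.

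*Step 5: matched neurons are close.* The form $\chi_jG_j$ kills all neurons except $j$ and its partner. For a quadratic form $Q$, Lemma 4 and the product rule give
$$\Lambda_j(G_jQ)=c_j'\langle\mathsf Q,Z'\rangle-c_j\langle\mathsf Q,Z\rangle .$$
Here $Z'$ is a symmetric complex tensor in $E_j'\otimes E_j'$, and
$$Z=\alpha\,x_j\otimes x_j+q_jG_j(x_j)\,(x_j\otimes y_j+y_j\otimes x_j),\qquad|\alpha|\le C .$$
As a $2\times2$ matrix, $Z$ has bounded entries and a determinant bounded away from zero. Both of its singular values are therefore at least $1/C$.

The map $Q\mapsto\Lambda_j(G_jQ)$ has rank at most two and operator norm at most $\delta_j$. Thus
$$\|c_j'\otimes Z'-c_j\otimes Z\|\le\sqrt2\,\delta_j .$$
Projecting the first factor orthogonally to $c_j'$ gives $\min_\pm\|c_j'\pm c_j\|\le C\delta_j$. Projecting the second factor orthogonally to $E_j'$ gives $\|P_j'^{\perp}P_j\|_{\rm op}\le C\delta_j$. This last norm equals $\|P_j'-P_j\|_{\rm op}$, because the two spaces have equal dimension.

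Hence $\omega_j\le C\delta_j$, with $C$ independent of $\tau$. Choose $\tau$ so that $C\tau\le1/2$, and apply (5). ∎

### A.3 A shared component needs an input-specific component

Let $\Gamma=\|\sum_jc_jc_j^\top\|_{\rm op}+\sum_j(w_j\cdot v_j)^2$, with sums over the base neurons.

**Proposition 6 (The variation controls the mean).** *Under (A1)–(A3), every fine-tuning satisfies*
$$\|\bar e\|\le C\sqrt{\Gamma+n+\delta^2}\,\Big(\delta+\frac{\|\bar e\|}{\sqrt d}\Big).$$

*Proof. Step 1: the mean is a trace.* Tensor products are now real. View $c\otimes S$ as the $d^2\times d$ matrix $z\mapsto c\otimes Sz$, and extend $\operatorname{tr}(c\otimes S)=c\operatorname{tr}S$ linearly. Put
$$T=\sum_ic_i'\otimes S_i'-\sum_jc_j\otimes S_j .$$
By (1), the even part of a neuron is $\frac12c\,u^\top Su$. For symmetric $S$,
$$\mathbb E_uu^\top Su=\operatorname{tr}S,\qquad\operatorname{Var}_u(u^\top Su)=\frac{2d}{d+2}\Big\|S-\frac{\operatorname{tr}S}{d}I\Big\|^2.\tag{9}$$
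The variance of the even part of $e$ is at most $\delta^2$. Hence
$$\operatorname{tr}T=2\bar e,\qquad\Big\|T-\frac2d\,\bar e\otimes I\Big\|\le2\delta.\tag{10}$$

*Step 2: four parts.* For matched $j$, let
$$\Delta_j=c_j'-c_j,\qquad D_j=P_j'(S_j'-S_j),\qquad O_j=(I-P_j')S_j .$$
Then $S_j'=S_j+D_j-O_j$. The matrix $O_j$ has rank at most two, rows in $E_j$, and norm at most $C\omega_j$. Write $T=T_0+T_1+T_2+T_3$, where $T_0$ collects the unmatched neurons and
$$T_1=\sum c_j'\otimes D_j,\qquad T_2=\sum(\Delta_j\otimes S_j-c_j\otimes O_j),\qquad T_3=-\sum\Delta_j\otimes O_j .$$
Lemma 5 gives the following bounds.

- $T_0$ has rank at most $C(\delta^2+n)$.
- $\|T_2\|\le C\delta$. This is (A3), applied to each coordinate of the $\Delta_j$ and to each row of the $O_j$.
- $\|\operatorname{tr}T_2\|=\|\sum\Delta_j(w_j\cdot v_j)-\sum c_j\operatorname{tr}O_j\|\le C\delta\sqrt\Gamma$.
- $T_3$ has nuclear norm at most $C\sum\omega_j^2\le C\delta^2$. Likewise, $\|\operatorname{tr}(T_3\Pi)\|\le C\delta^2$ for every orthogonal projection $\Pi$.

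*Step 3: remove a few input directions.* Factor $T_1=B'D$, where
$$Dz=(D_jz)_j\in\bigoplus_jE_j',\qquad B'(z_j)_j=\sum c_j'\otimes z_j .$$
Compare $B'$ with $B(z_j)_j=\sum c_j\otimes P_jz_j$. By (A3) and $\omega_j\le1/2$, we have $\|Bz\|\ge2\theta\|z\|$ with $\theta=1/(4\sqrt\kappa)$. Also $\|B'-B\|^2\le C\sum\omega_j^2\le C\delta^2$.

Let $\mathcal Q$ be the spectral projection of $B'^\top B'$ for eigenvalues below $\theta^2$. On its range, $\|(B'-B)z\|\ge\theta\|z\|$. So $\operatorname{rank}\mathcal Q\le C\delta^2$.

Let $\Pi$ project onto the vectors that lie in $\ker T_0\cap\ker(\mathcal QD)$ and are orthogonal to all right singular vectors of $T_3$ with singular value above 1. Then $\Pi^\perp$ has rank $r\le C(\delta^2+n)$. The singular values of $T_3\Pi$ are at most 1, so $\|T_3\Pi\|^2\le C\delta^2$. Since $\mathcal QD\Pi=0$ and $T_0\Pi=0$,
$$\theta\|D\Pi\|\le\|T_1\Pi\|=\|(T-T_2-T_3)\Pi\|\le\|T\|+C\delta.\tag{11}$$

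*Step 4: add the traces.* Each $D_j$ has rank at most four. The matrix whose columns are the matched $c_j'$ has operator norm at most $\sqrt\Gamma+C\delta$. Therefore
$$\|\operatorname{tr}(T_1\Pi)\|\le2(\sqrt\Gamma+C\delta)\|D\Pi\| .$$
By Cauchy–Schwarz, every tensor $Z$ satisfies $\|\operatorname{tr}(Z\Pi^\perp)\|\le\sqrt r\,\|Z\|$. Insert these bounds, Step 2 and (11) into
$$\operatorname{tr}T=\operatorname{tr}\big((T-T_2)\Pi^\perp\big)+\operatorname{tr}(T_1\Pi)+\operatorname{tr}T_2+\operatorname{tr}(T_3\Pi).$$
This gives $\|\operatorname{tr}T\|\le C\sqrt{\Gamma+n+\delta^2}\,(\|T\|+\delta)$, and (10) finishes the proof. ∎

### A.4 The lower bound for random weights

*Proof of Theorem 1(a). Step 1: conditions (A1) and (A2).* Consider all inner products between vectors $c,w,v,y$ of different neurons, together with the products $\langle w_j,v_j\rangle$. Let $\mu$ be their largest modulus. Each involves two independent uniform unit vectors, so $\Pr[\mu>s]\le CM^2e^{-ds^2/C}$. Hence $\mu\le C\sqrt{\log d/d}$ with probability $1-o(1)$, and $\mathbb E\mu^4\le C\log^2d/d^2$. Since $M\le d^2$, (A2) holds with $k=11$ for large $d$.

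As $d\to\infty$, $\zeta$ tends in law to $Z_1+iZ_2$ for independent standard Gaussians, with bounded moments of every order. The expectation in (4) thus tends to
$$\mathbb E[\sigma(Z_1)(Z_1+iZ_2)^{K-1}]=\mathbb E[\sigma(Z_1)\mathrm{He}_{K-1}(Z_1)],$$
where $\mathrm{He}_l$ is the Hermite polynomial. Because $\sigma$ is not a polynomial, this is nonzero for some $K\ge178$. Fix such a $K$. Since $\rho_j^2\ge1-\mu^2$, (A1) holds with an absolute $\kappa$.

*Step 2: condition (A3).* We adapt the decoupling argument of Vershynin (2012, Theorem 5.62). Let $V_j$ be a matrix whose columns are an orthonormal basis of $c_j\otimes E_j$. These matrices are independent, with
$$\mathbb EV_jV_j^\top\preceq4d^{-2}I,\qquad\|V_i^\top V_j\|_{\rm op}\le2\mu^2\quad(i\ne j).$$
Let $V_J$ concatenate those with $j\in J$. Let $W$ be their full Gram matrix minus the identity. Averaging over a uniform random subset $J$ gives
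$$\mathbb E\|W\|_{\rm op}\le4\max_J\mathbb E\|V_J^\top V_{J^c}\|_{\rm op}.$$

For independent positive semidefinite $l\times l$ matrices $Z_j$, Tropp (2016, Theorem 5.1) gives
$$\mathbb E\Big\|\sum Z_j\Big\|_{\rm op}\le2\Big\|\sum\mathbb EZ_j\Big\|_{\rm op}+C\log(2l)\,\mathbb E\max_j\|Z_j\|_{\rm op}.$$
Apply this, conditionally on $V_J$, to $Z_j=V_J^\top V_jV_j^\top V_J$ for $j\notin J$. We have $\|Z_j\|_{\rm op}\le4M\mu^4$ and $\|V_J\|_{\rm op}^2\le1+\|W\|_{\rm op}$. Thus
$$(\mathbb E\|W\|_{\rm op})^2\le\frac{CM}{d^2}\big(1+\mathbb E\|W\|_{\rm op}+\log^3d\big).$$
Since $M\le d^2/\log^4d$, it follows that $\mathbb E\|W\|_{\rm op}\to0$.

The same argument applies to the unit vectors $V_j=w_j\otimes v_j$, whose symmetrizations are the $S_j$. So (A3) holds for any $\kappa\ge2$ with probability $1-o(1)$.

*Step 3: the error.* The standard norm bound for matrices with independent isotropic sub-Gaussian rows (Vershynin, 2012, Theorem 5.39) gives $\|\sum c_jc_j^\top\|_{\rm op}\le CM/d$. Chebyshev's inequality gives $\sum(w_j\cdot v_j)^2\le2M/d$. Both hold with probability $1-o(1)$, and then $\Gamma\le CM/d=o(d)$. All the events so far depend only on the base weights.

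Let $\mathcal E^2$ be the limit in Theorem 1(a). By (2) with $a=0$,
$$\mathcal E^2\ge\|\bar e-b\|^2+\delta^2 .$$
If $\mathcal E^2\ge\gamma d$, we are done. Otherwise, for small $\gamma$ and large $d$, the term containing $\|\bar e\|$ on the right of Proposition 6 is at most $\|\bar e\|/2$. Hence
$$\beta\le\mathcal E+\|\bar e\|\le C\mathcal E\sqrt{M/d+n+\mathcal E^2}.$$
If $\mathcal E^2\le M/d+n$, this gives $\mathcal E^2\ge\beta^2/(2C^2(M/d+n))$. Otherwise it gives $\mathcal E^2\ge\beta/(\sqrt2\,C)$. ∎

### A.5 Three edits that attain the bound

*Proof of Theorem 1(b).* Fix $H$ and $t$, and let $z\in\mathbb S$ be the input of the last MLP. It is independent of that MLP's weights, so we condition on it.

*Edit 1: a rank-one update.* Replace each $c_j$ by $c_j+\frac{2d}{m}(w_j\cdot v_j)\,b$. The field is $\frac{2d}{m}b\sum_jN_j$, where the variables
$$N_j=(w_j\cdot v_j)\,\sigma(w_j\cdot z)(v_j\cdot z)$$
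are independent. Averaging over $v_j$ and then using (1),
$$\mathbb EN_j=\tfrac1d\,\mathbb E[\sigma(w_j\cdot z)(w_j\cdot z)]=\tfrac1{2d}.$$
Hölder's inequality with sixth moments gives $\mathbb EN_j^2\le15/d$. The mean-square error is at most $60\beta^2d/m$.

*Edit 2: added pairs.* Draw a uniform orthonormal frame $o_1,\dots,o_r$ in $\mathbb R^d$. For each $i$, add the two neurons
$$(c,w,v)=(b/r,\ o_i,\ o_i)\quad\text{and}\quad(b/r,\ -o_i,\ -o_i).$$
By (1), they contribute $\frac br\sum_i(o_i\cdot z)^2$ in total. By (9), the mean-square error is at most $2\beta^2(1/r-1/d)$, which vanishes for $r=d$. For $n\ge2$, the choice $r=\lfloor n/2\rfloor$ gives at most $6\beta^2/n$.

*Edit 3: rewritten pairs.* Put these $2r$ neurons in place of the first $2r$ base neurons, which is possible since $m\ge2d$. The removed terms are independent, centered, and of mean square at most 1. The error is at most $2r+2\beta^2(1/r-1/d)$. For $\beta\ge1$ and $r=\min\{\lceil\beta\rceil,d\}$, this is at most $6\min\{\beta,d\}$.

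Edit 1, or Edit 2 when $n\ge m/d$, has error at most $C\beta^2/(m/d+n)$. This is $C\Psi(m)$ when $\beta<1$. For $\beta\ge1$, Edit 3 supplies the other two terms of $\Psi(m)$. The choice of edit does not depend on $H$ or $t$.

Finally, (3) follows from (a), Fatou's lemma and (b), because $\Psi(M)=\Psi(m)$ in the two stated cases. ∎

### A.6 Attention alone

*Proof of Proposition 3.* Write $h_t=ru$ with $u\in\mathbb S$. Let $a$ be the base attention output and $\Delta$ its change. Both depend only on the normalized input. For bounded $\Delta$, scale invariance and the $C^1$ assumption give, uniformly,
$$F_t=\Delta+g\Big(u+\frac{a+\Delta}{r}\Big)-g\Big(u+\frac ar\Big)=\Delta+\frac{Dg(u)\Delta}{r}+o(1/R).$$
The choice $\Delta=b-\frac{1+1/\lambda}{2R}Dg(u)b$ proves the upper bound.

Conversely, a change with error $O(1/R)$ is bounded, because $g$ is bounded. The expansion then forces $\Delta=b+O(1/R)$. For a normalized input $U$ with $u_t=u$, the fields at $RU$ and $\lambda RU$ differ by
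$$\frac{1-1/\lambda}{R}\,Dg(u)b+o(1/R).$$
One of them is at least half this distance from $b$, which proves the lower bound.

Positivity follows from the last step of GWB's proof. If $Dg(u)b=0$ on $\mathbb S$, then $g(y)=g(y+sb)=g(y/s+b)\to g(b)$ as $s\to\infty$, for every $y\notin\mathbb Rb$. By continuity $g$ is constant, a contradiction. ∎

### A.7 Almost all weights

*Proof of Theorem 2.* Constants may now depend on the base weights.

*Step 1: generic conditions.* Outside a null set, the pairs $w_j,v_j$ and the pairs $w_i,w_j$ with $i\ne j$ are linearly independent over $\mathbb C$. Choose $k$ so large that (A2) holds and
$$|\langle x_j,v_j/\|v_j\|\rangle|^{2k}<\tfrac12\quad\text{for all }j.\tag{12}$$

For odd $K\ge3$, the function $t\mapsto\mathbb E[\sigma(t\operatorname{Re}\zeta)\zeta^{K-1}(d-|\zeta|^2)]$ is real analytic. At every even order at least $K-1$, its Taylor coefficient is that of $\sigma$ times a positive number. Since $\sigma(z)-z/2$ is even and not a polynomial, this function is not identically zero. So, outside a null set, $q_j\ne0$ for all $j$ and all odd $K\ge3$. This gives (A1).

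We also require the following real subspaces to be linearly independent:
$$\mathbb R^d\otimes I\quad\text{and}\quad c_j\otimes E_j\otimes E_j\quad(1\le j\le M).\tag{13}$$
Since $E_j$ is spanned by $w_j,iw_j,v_j,iv_j$, this holds whenever a certain Gram determinant, polynomial in the weights, is nonzero. To see that this polynomial is not zero, take distinct pairs $(c_j,E_j)$ in which $c_j$ is a coordinate vector and $E_j$ is one of $\lfloor d/4\rfloor-1$ fixed orthogonal complex planes. The spaces $c_j\otimes E_j\otimes E_j$ are then orthogonal, and they vanish on the unused input coordinates, where $I$ does not. Hence the independence holds almost everywhere.

*Step 2: proof of (a).* For sufficiently small $\delta$, Lemma 5 matches every neuron, with $\omega_j\le C\delta$. Put $\widetilde S_j=S_j'-P_j'S_jP_j'\in E_j'\otimes E_j'$. By (10),
$$\Big\|\sum_jc_j'\otimes\widetilde S_j-\frac2d\,\bar e\otimes I\Big\|\le C\delta .$$
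The subspaces (13) remain independent, with a uniform constant, under small perturbations. Therefore
$$\|\bar e\|+\sum_j\|S_j'-S_j\|\le C\delta.\tag{14}$$
By (2), the supremum error bounds both $\delta$ and $\|\bar e-b\|$. If it is below a fixed threshold, (14) shows that it is at least $\beta/C$. This proves (a).

*Step 3: for (b), the MLP returns to the base MLP.* Suppose a sequence of fine-tunings has supremum error tending to zero. By (2), $\delta\to0$. Lemma 5 and (14) give $c_j'\to c_j$ and $S_j'\to S_j$.

The vectors $\|w_j'\|v_j'$ have norm at most $\sqrt2\|S_j'\|$. Pass to a subsequence along which they converge, the $x_j'$ converge, and $\|w_j'\|$ converges in $[0,\infty]$. Unique factorization of $u^\top S_ju$ makes the limit of $x_j'$ parallel to $w_j$ or to $v_j$. Lemma 5 and (12) exclude $v_j$.

Thus $e$ converges, uniformly on the ball of radius $\sqrt d$, to
$$e^*(u)=\sum_jc_j\psi_j(x_j\cdot u)(v_j\cdot u),\qquad\psi_j(z)=\|w_j\|\,z\,\big[\Phi(t_jz)-\Phi(\|w_j\|z)\big],$$
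for some $t_j\in[-\infty,\infty]$, with $\psi_j(0)=0$. Since $\delta\to0$, $e^*$ is affine on $\mathbb S$. Testing it against $\chi_j\xi_j^{l-k}\upsilon_j$ and using (4) gives
$$\mathbb E[\psi_j(\operatorname{Re}\zeta)\,\zeta^l(d-|\zeta|^2)]=0\qquad\text{for all }l\ge k.\tag{15}$$

Weight the law of $\zeta$ by $d-|\zeta|^2$. The resulting density on the disc is proportional to $(d-|\zeta|^2)^{(d-2)/2}$. Under it, $\zeta=z+i\sqrt{d-z^2}\,s$, with $s$ symmetric and independent of $z$. So $\pi_l(z)=\mathbb E[\zeta^l\mid z]$ is a real polynomial of degree at most $l$. By rotation invariance, $\pi_l$ is orthogonal to all lower powers of $z$ and has positive inner product with $z^l$. The $\pi_l$ are therefore the orthogonal polynomials of the law of $z$, and (15) makes $\psi_j$ a polynomial on $[-\sqrt d,\sqrt d]$.

An infinite $t_j$ would give $\psi_j$ a corner at zero, so $t_j$ is finite. By analyticity, $\Phi(t_jz)-\Phi(\|w_j\|z)$ is then a polynomial on all of $\mathbb R$. It is bounded and vanishes at zero, so it is zero. Hence $e^*=0$.

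*Step 4: the value bias cannot supply the shift.* Now (2) forces $A\to0$ and $a\to b$. Fix $h_1=Ru$ with $R$ large, and let $y=Ru+O(1)$ be the base state after attention. Passing to the limit along the sequence gives $g(y+b)=g(y)$, where $g=\mathrm{MLP}\circ\mathrm{Norm}$.

Let $g_0$ be this map with $\varepsilon=0$, so that $g(y)=g_0(y)+O(R^{-2})$. Then
$$0=R\big(g(y+b)-g(y)\big)\longrightarrow Dg_0(u)b\qquad(R\to\infty)$$
for every $u\in\mathbb S$. As in A.6, $g_0$ is constant. Its even part then gives $\sum_jc_j\otimes S_j\in\mathbb R^d\otimes I$, which contradicts the independence of (13). ∎
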